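# Linear independence and Hölder stability of multipliers for almost every affine perturbation of a convex inequality system in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system of real-valued convex inequalities on $\mathbb R^n$, indexed continuously by a compact metric space, together with an arbitrary convex constraint set. No differentiability or algebraic structure is assumed. We prove that almost every affine perturbation of the system either is inconsistent, or has the conical epigraph hull property and satisfies a nonsmooth linear independence constraint qualification at every feasible point. In the latter case, every linear objective with finite optimal value has exactly one Lagrange multiplier. Moreover, the dual problems satisfy a Hölder error bound of every order $\theta<1/(n+1)$, with one constant for all linear objectives of bounded norm and value. This bound is in norm for finite systems, and against each of countably many prescribed test functions in general. No order $\theta>1/(n+1)$ is valid in general, even for one inequality. Almost every perturbation of the right-hand side alone gives linear independence, for all such systems, if and only if $n\le 3$. Applications to conic programming and best approximation are given.

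**Key words:** Convex inequality system, conical epigraph hull property, linear independence constraint qualification, genericity, error bound, conic programming, Chebyshev subspace.

**AMS(MOS) Subject Classifications.** Primary, 90C34; 90C25. Secondary, 90C31; 90C46; 52A20; 41A52.

## 1 Introduction

This paper concerns a system of convex inequalities

$$x\in C,\qquad g_i(x)\le 0\quad\text{for each } i\in I, \tag{1.1}$$

and the associated problems

$$\begin{aligned}&\text{Maximize} && \langle x^*,x\rangle,\\ &\text{s. t.} && x\in C,\quad g_i(x)\le 0,\quad i\in I,\end{aligned}\tag{1.2}$$

one for each $x^*\in\mathbb R^n$. Here $C\subseteq\mathbb R^n$ is convex, $I$ may be infinite, and $S$ denotes the solution set of (1.1).

A constraint qualification is a property of (1.1) that controls the multipliers of all the problems (1.2) at once. Existence of multipliers is governed by the basic constraint qualification (BCQ), studied for infinite systems by Li, Nahak and Singer [13], and by the conical epigraph hull property (conical EHP) of Li, Ng and Pong [12]; see also [4]. For (1.1) the latter reads

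$$\operatorname{epi}\sigma_S=\operatorname{epi}\sigma_C+\operatorname{cone}\bigcup_{i\in I}\operatorname{epi}g_i^*. \tag{1.3}$$

For smooth finite systems, existence and uniqueness for all objectives amounts to the linear independence constraint qualification (LICQ); see Wachsmuth [20].

These characterizations do not say whether a typical system satisfies the conditions, nor how stable its multipliers are. For sufficiently smooth data, genericity follows from the theorems of Sard and Thom; see Spingarn and Rockafellar [19], Jongen and Zwier [10] and, for a recent application, [9]. Semialgebraic data are treated in [2, 5]. For general convex data, the results of Pataki and Tunçel [15], Drusvyatskiy and Lewis [6] and Dür, Jargalsaikhan and Still [7] concern almost every *objective*. They do not give a constraint qualification, since a degenerate feasible point may be seen only by a null set of objectives.

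We show that convexity alone suffices. Let $I$ be a compact metric space, let each $g_i:\mathbb R^n\to\mathbb R$ be convex with $g_i(x)$ continuous in $i$, and replace $g_i(x)$ by

$$g_i(x)+\langle a(i),x\rangle-b(i), \tag{1.4}$$

where $a$ and $b$ are continuous. For almost every $(a,b)$, the perturbed system either is inconsistent, or satisfies (1.3) and a nonsmooth LICQ at every feasible point (Theorem 5.1). In particular, no feasible point has more than $n$ active constraints.

The main result, Theorem 4.1, is quantitative. Let $\lambda(x^*)$ be the multiplier for $x^*$, and let $\gamma(\lambda,x^*)$ be the duality gap of a trial multiplier $\lambda\ge0$. If $I$ is finite, then for almost every consistent perturbed system and every $0<\theta<1/(n+1)$,

$$|\lambda-\lambda(x^*)|\le c\,\big(\gamma(\lambda,x^*)^{\theta}+\gamma(\lambda,x^*)\big), \tag{1.5}$$

with one constant $c$ for all objectives of bounded norm and optimal value. The exponent does not depend on the functions or on their number. For infinite $I$ the estimate holds against each of countably many prescribed test functions.

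Proposition 4.1 shows that (1.5) can fail for all $\theta>1/(n+1)$ on a set of perturbations of positive measure. The case $\theta=1/(n+1)$ is not decided here. The results do not extend to infinitely many variables (Example 4.1). The linear term in (1.4) can be omitted in the statement on the LICQ exactly when $n\le3$ (Theorem 5.2 and Example 5.1).

The proof starts from the epigraph formulation of [12]. Formula (1.3) exhibits $\operatorname{epi}\sigma_S$ as the projection, or shadow, of a larger convex cone that also records the multiplier. An affine perturbation of the constraints leaves this cone unchanged and only alters the direction of projection. Multipliers are unique when each boundary point of the shadow has a single preimage.

This brings in a classical subject. Ewald, Larman and Rogers [8] proved that the directions of segments in the boundary of a convex body form a null set, and Zalgaller [22] extended this to projections of any rank. Schneider [18] proved a related result on normal cones of convex bodies under almost every rigid motion. For finite $I$, our uniqueness assertion could be deduced from [8, 22] once the above reformulation is made. We use the covering method of [8], based on the regions of Macbeath [14]. What we add to it is a Hölder estimate with the optimal threshold, and a slicing argument that makes the exponent independent of the dimension of the multiplier space, which may be infinite.

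Section 3 contains the geometric estimate. In section 4 it is applied to cone-convex systems, without any semicontinuity assumption. Section 5 treats the LICQ and optimality conditions. The last two sections give applications to conic programming and best approximation.

## 2 Notations and preliminary results

We follow [12, 17] for conjugates, epigraphs, subdifferentials, normal cones $N_C$, indicator functions $\delta_C$ and support functions $\sigma_C$. In a Euclidean space, $|\cdot|$ is the norm, $\mathbb B$ the closed unit ball, $d(\cdot,D)$ the distance to $D$ (with $d(\cdot,\emptyset)=\infty$), and $\operatorname{vol}$ the Lebesgue outer measure.

A Borel subset of a separable Banach space is *Haar null* if some Borel probability measure vanishes on all its translates. Haar null sets have empty interior and are stable under countable unions. In finite dimensions they are the Borel sets of Lebesgue measure zero; see [3]. "Almost every" means "outside a Haar null set".

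Throughout, $Z$ is a separable real Banach space and $K\subseteq Z$ is a closed convex cone with positive polar cone $K^\oplus\subseteq Z^*$. The set $C\subseteq\mathbb R^n$ is nonempty and convex, and $g:C\to Z$ is $K$-convex, that is,

$$tg(x)+(1-t)g(y)-g(tx+(1-t)y)\in K\quad\text{for } x,y\in C,\ t\in[0,1].$$

Neither closedness of $C$ nor semicontinuity of $g$ is required. We put

$$S:=\{x\in C: g(x)\in-K\}.$$

For $\lambda\in K^\oplus$, let $\lambda g$ equal $\langle\lambda,g(\cdot)\rangle$ on $C$ and $+\infty$ elsewhere. Since $\lambda g\le\delta_S$,

$$\operatorname{epi}(\lambda g)^*\subseteq\operatorname{epi}\sigma_S. \tag{2.1}$$

**Definition 2.1.** *Let $S\ne\emptyset$, $x^*\in\operatorname{dom}\sigma_S$ and $\lambda\in K^\oplus$. The gap of $\lambda$ at $x^*$ is*

$$\gamma(\lambda,x^*):=(\lambda g)^*(x^*)-\sigma_S(x^*)\in[0,\infty].$$

*We call $\lambda$ a multiplier for $x^*$ if $\gamma(\lambda,x^*)=0$.*

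Thus $\{\lambda g:\lambda\in K^\oplus\}$ has the conical EHP (condition $(\mathbf C^*)$ of [12]) exactly when every $x^*\in\operatorname{dom}\sigma_S$ has a multiplier. For $x\in S$, Young's equality shows that

$$x^*\in N_S(x)\text{ and }\lambda\text{ is a multiplier for }x^*\iff(\lambda g)(x)=0\text{ and }x^*\in\partial(\lambda g)(x). \tag{2.2}$$

For $A=(z_1,\dots,z_m)\in Z^m$ and $\lambda\in Z^*$, write $A\lambda:=(\langle\lambda,z_j\rangle)_{j\le m}\in\mathbb R^m$. Each $A=(a_1,\dots,a_n,b)\in Z^{n+1}$ defines the $K$-convex map

$$g_A(x):=g(x)+\sum_{j=1}^n x_ja_j-b,$$

whose solution set is denoted by $S_A$. Directly from the definition of the conjugate,

$$\operatorname{epi}(\lambda g_A)^*=\operatorname{epi}(\lambda g)^*+A\lambda. \tag{2.3}$$

**Example 2.1.** Let $I$ be a compact metric space, for instance a finite set. Let each $g_i:\mathbb R^n\to\mathbb R$ be convex, and let $i\mapsto g_i(x)$ be continuous for each $x$. Take for $Z$ the space of continuous functions on $I$, for $K$ the nonnegative functions, and $g(x):=(g_i(x))_{i\in I}$ for $x\in C$. Then $S$ is the solution set of (1.1), $K^\oplus$ consists of the finite nonnegative measures on $I$, and $g_A$ is the perturbation (1.4). We denote its components by $g_{A,i}$.

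The first lemma is the usual multiplier theorem. We include the proof to make clear that no closedness is needed.

**Lemma 2.1.** *Suppose that $S\ne\emptyset$, and that $\operatorname{int}K\neq\emptyset$ or $\dim Z<\infty$. Then $\lambda=0$ is the only multiplier for $x^*=0$ if and only if $0\in\operatorname{int}(g(C)+K)$. In that case every $x^*\in\operatorname{dom}\sigma_S$ has a multiplier.*

*Proof.* The set $U:=g(C)+K$ is convex and contains $0$. The multipliers for $x^*=0$ are the functionals that are nonnegative on $U$, so the equivalence follows from the supporting hyperplane theorem.

Now let $0\in\operatorname{int}U$ and $x^*\in\operatorname{dom}\sigma_S$. The convex set

$$\{(z,r): z\in g(x)+K\text{ and } r>\sigma_S(x^*)-\langle x^*,x\rangle\text{ for some }x\in C\}$$

misses the origin, and it has interior points or lies in a finite dimensional space. Hence some nonzero $(\lambda,\mu)\in Z^*\times\mathbb R$ is nonnegative on it. Then $\lambda\in K^\oplus$ and $\mu\ge0$. Moreover $\mu\ne0$, because $0\in\operatorname{int}U$. It follows that $\lambda/\mu$ is a multiplier for $x^*$. $\square$

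For a convex body $B\subseteq\mathbb R^d$ and $z\in B$, put

$$M(z):=\{v: z+v\in B,\ z-v\in B\}.$$

The next lemma is a form of the covering argument in [8].

**Lemma 2.2.** *Let $B\subseteq3\mathbb B$ be a convex body in $\mathbb R^d$. Let $Q\subseteq\operatorname{int}B$ consist of points within distance $\varepsilon$ of $\operatorname{bd}B$. Then there is a countable set $Q_0\subseteq Q$ such that*

$$\bigcup_{z\in Q}M(z)\subseteq\bigcup_{z\in Q_0}2M(z)\qquad\text{and}\qquad\sum_{z\in Q_0}\operatorname{vol}(2M(z))\le c_d\,\varepsilon,$$

*where $c_d$ depends only on $d$.*

*Proof.* Choose $Q_0\subseteq Q$ maximal such that the sets $z+\frac13M(z)$, $z\in Q_0$, are pairwise disjoint. These sets have interior points, so $Q_0$ is countable.

Given $z\in Q$, there are $z_0\in Q_0$, $v\in M(z)$ and $v_0\in M(z_0)$ with $y:=z+\frac13v=z_0+\frac13v_0$. By convexity, $M((1-t)y_1+ty_2)\supseteq(1-t)M(y_1)$ for $y_1,y_2\in B$ and $t\in[0,1]$. Since

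$$y=\tfrac23z+\tfrac13(z+v)\quad\text{and}\quad z_0=\tfrac34y+\tfrac14(z_0-v_0),$$

we obtain $M(z_0)\supseteq\frac34M(y)\supseteq\frac12M(z)$. This proves the inclusion.

The function $d(\cdot,\operatorname{bd}B)$ is concave and nonnegative on $B$. Hence it is at most $2\varepsilon$ on $z+M(z)$ for $z\in Q$. The part of $B$ within distance $2\varepsilon$ of $\operatorname{bd}B$ has volume at most $2\varepsilon$ times the surface area of $B$, and this area is at most that of $3\mathbb B$. The volume bound now follows from disjointness. $\square$

## 3 An Estimate for Shadow Boundaries

For a convex set $D\subseteq\mathbb R^m\times\mathbb R$, let $\pi D$ be its projection to $\mathbb R^m$, and put

$$h_D(w):=d(w,\mathbb R^m\setminus\pi D).$$

**Definition 3.1.** *For $q>1$, let $\kappa_q(D)\in[0,\infty]$ be the infimum of all $c>0$ such that*

$$|u_1-u_2|^q\le c\,\big(|w_1-w_2|+h_D(w_1)\big)\quad\text{for all }(w_1,u_1),(w_2,u_2)\in D\cap\mathbb B.$$

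So $\kappa_q(D)$ measures how fast the fibres of $D$ shrink near the boundary of its shadow. For $p\in\mathbb R^m$, let $T_p(w,u):=(w+up,u)$. Projecting $T_pD$ amounts to projecting $D$ along $(-p,1)$.

**Theorem 3.1.** *Let $D\subseteq\mathbb R^m\times\mathbb R$ be convex. Suppose that $q>m+1$, or that $D$ is a cone and $q>m$. Then*

$$\operatorname{vol}\{p\in\mathbb B:\kappa_q(T_pD)>s\}\le\frac{c_{m,q}}{s}\quad\text{for each }s>0, \tag{3.1}$$

*where $c_{m,q}$ depends only on $m$ and $q$.*

*Proof.* Put $d:=m+1$. We refer to the two hypotheses as the general case and the conical case.

*Step 1.* Let $\varepsilon,\rho\in(0,1]$. Let $Q$ be the set of $z\in D$ with $d(z,\mathbb R^d\setminus D)\le\varepsilon$ and $|z|\le2$. In the conical case we require in addition that $|z|=1$. Call a vector $v$ *$\varepsilon$-flat* if

$$d(z+v,D)\le\varepsilon\quad\text{and}\quad d(z-v,D)\le\varepsilon\quad\text{for some }z\in Q.$$

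If $v$ is $\varepsilon$-flat, then so is $tv$ for $|t|\le1$. We claim that all $\varepsilon$-flat vectors in $\rho\mathbb B$ lie in a Borel set $U$, star-shaped about $0$, such that

$$\operatorname{vol}U\le c\,\varepsilon\ \text{ in the general case},\qquad\operatorname{vol}U\le c\,\rho\,\varepsilon\ \text{ in the conical case}. \tag{3.2}$$

Here $c$ depends only on $d$.

We may assume $Q\neq\emptyset$. The convex body $B:=\{y\in3\mathbb B:d(y,D)\le\varepsilon\}$ contains $Q$ in its interior. For $z\in Q$, separation gives a unit vector $\nu$ with $\langle\nu,\cdot\rangle\le\langle\nu,z\rangle+\varepsilon$ on $D$. Hence $d(z,\operatorname{bd}B)\le2\varepsilon$. Take $Q_0$ from Lemma 2.2 and put

$$U:=\rho\mathbb B\cap\bigcup_{z\in Q_0}2M(z).$$

Every $\varepsilon$-flat vector in $\rho\mathbb B$ lies in $M(z)$ for some $z\in Q$, hence in $U$. This proves the claim in the general case.

In the conical case, $0$ and $2z$ belong to $B$ for $z\in Q_0$, so $\pm2z\in2M(z)$. Put $V:=\rho\mathbb B\cap2M(z)$. The sets $\frac12V+j\rho z$, with $j$ an integer and $|j|\le1/\rho$, lie in $2M(z)$. Their interiors are disjoint because $|z|=1$, and there are at least $1/\rho$ of them. Thus $\operatorname{vol}V\le2^d\rho\operatorname{vol}(2M(z))$. Summing over $Q_0$ gives (3.2).

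*Step 2.* Since (3.1) is trivial for bounded $s$, assume $s\ge32^q$. For $k\ge1$ put

$$\varepsilon_k:=32^q\,2^{-kq}/s\le1.$$

Let $|p|\le1$ and $\kappa_q(T_pD)>s$. We claim that $2^{-k}(-p,1)$ is $\varepsilon_k$-flat for some $k\ge1$.

There are $(w_1,u_1),(w_2,u_2)\in T_pD\cap\mathbb B$ such that

$$\eta:=|w_1-w_2|+h_{T_pD}(w_1)<\Delta^q/s,\qquad\text{where }\Delta:=|u_1-u_2|.$$

Note that $h_{T_pD}\le\eta$ on the segment $[w_1,w_2]$. The points $z_j:=T_{-p}(w_j,u_j)$ lie in $D\cap2\mathbb B$. Relabel them so that $|z_1|\ge|z_2|$, and put $z:=\frac14(3z_1+z_2)$. Then

$$\Delta/4\le|z_1|/2\le|z|\le2.$$

The map $T_{-p}$ is a translation on each hyperplane $u=\text{const}$, so $d(z,\mathbb R^d\setminus D)\le\eta$. Both points $z\pm\frac14(z_1-z_2)$ lie in $D$, and

$$z_1-z_2=(w_1-w_2,0)+(u_1-u_2)(-p,1).$$

Therefore both points $z\pm\frac\Delta4(-p,1)$ are within distance $\eta$ of $D$.

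Let $r:=1$ in the general case and $r:=|z|$ in the conical case. Dividing by $r$, we see that $\frac{\Delta}{4r}(-p,1)$ is $(\eta/r)$-flat. Put $\delta:=\Delta/(8r)\le\frac12$ and choose $k\ge1$ with $2^{-k}\le\delta<2^{1-k}$. Then

$$\eta/r<8^qr^{q-1}\delta^q/s\le16^q\delta^q/s\le\varepsilon_k,$$

which proves the claim.

*Step 3.* Let $U_k$ be the set of Step 1 for $\varepsilon=\varepsilon_k$ and $\rho=2^{1-k}$, and let

$$W_k:=\{p:2^{-k}(-p,1)\in U_k\}.$$

By Step 2, the set in (3.1) lies in $\bigcup_kW_k$. Being star-shaped, $U_k$ contains $\{t(-p,1):p\in W_k,\ 0\le t\le2^{-k}\}$, which has volume $2^{-kd}\operatorname{vol}(W_k)/d$. By (3.2), $\operatorname{vol}W_k$ is at most a constant times $2^{-k(q-m-1)}/s$ in the general case, and a constant times $2^{-k(q-m)}/s$ in the conical case. Summing over $k$ gives (3.1). $\square$

We now replace the last factor $\mathbb R$ by $Z^*$. For $\Gamma\subseteq\mathbb R^m\times Z^*$ and $A\in Z^m$, put

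$$\Gamma_A:=\{(w+A\lambda,\lambda):(w,\lambda)\in\Gamma\},\qquad h_A(w):=d(w,\mathbb R^m\setminus\pi\Gamma_A),$$

where $\pi$ again denotes the projection to $\mathbb R^m$.

**Theorem 3.2.** *Let $\Gamma\subseteq\mathbb R^m\times Z^*$ be convex and $w^*$-closed, and let $e\in Z$. Suppose that $q>m+1$, or that $\Gamma$ is a cone and $q>m$. Then for almost every $A\in Z^m$ and every $R>0$ there is $c>0$ such that*

$$|\langle\lambda_1-\lambda_2,e\rangle|^q\le c\,\big(|w_1-w_2|+h_A(w_1)\big) \tag{3.3}$$

*whenever $(w_j,\lambda_j)\in\Gamma_A$, $|w_j|\le R$ and $|\langle\lambda_j,e\rangle|\le R$ for $j=1,2$.*

*Proof.* Put

$$D(A):=\{(w,\langle\lambda,e\rangle):(w,\lambda)\in\Gamma_A\},\qquad N:=\{A:\kappa_q(D(A))=\infty\}.$$

Then $h_{D(A)}=h_A$. It suffices to show that $N$ is Haar null, since this can be applied to $\Gamma/k$ for each positive integer $k$.

We first check that $N$ is Borel. The function $(A,w)\mapsto h_A(w)$ is lower semicontinuous. Indeed, if $h_A(w)>r>0$, then $w+r\mathbb B$ lies in the interior of a polytope with vertices $w_l+A\lambda_l$, where $(w_l,\lambda_l)\in\Gamma$. This persists under small changes of $A$ and $w$.

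For $s>0$ and a positive integer $k$, consider the tuples $(A,w_1,\lambda_1,w_2,\lambda_2)$ satisfying

$$(w_j-A\lambda_j,\lambda_j)\in\Gamma,\qquad\|\lambda_j\|\le k,\qquad|(w_j,\langle\lambda_j,e\rangle)|\le1\qquad(j=1,2),$$

$$|\langle\lambda_1-\lambda_2,e\rangle|^q\ge s\big(|w_1-w_2|+h_A(w_1)\big)+1/k.$$

With the $w^*$-topology on the $\lambda_j$, they form a closed subset of the product of $Z^m$ and a compact space. Its projection to $Z^m$ is therefore closed. The union of these projections over $k$ is $\{A:\kappa_q(D(A))>s\}$. Hence $N$ is Borel.

For $p\in\mathbb R^m$ write $pe:=(p_1e,\dots,p_me)$. Then $D(A+pe)=T_pD(A)$. By Theorem 3.1, the set $\{p\in\mathbb B:A+pe\in N\}$ is null for every $A$. Thus the law of $pe$, with $p$ uniform on $\mathbb B$, vanishes on all translates of $N$. $\square$

## 4 Uniqueness and Stability of Multipliers

From now on $E$ is an arbitrary countable subset of $Z$ with dense linear span. The exceptional sets may depend on the system and on $E$, but not on the objective. In statements about $A$, gaps and multipliers refer to $g_A$.

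**Theorem 4.1.** *For almost every $A\in Z^{n+1}$, either $S_A=\emptyset$ or the following assertions hold.*

(i) *For each $e\in E$, $q>n+1$ and $R>0$ there is $c>0$ such that*

$$|\langle\lambda_1-\lambda_2,e\rangle|^q\le c\,\big(|w_1-w_2|+\alpha_1-\sigma_{S_A}(x_1^*)\big) \tag{4.1}$$

*whenever $\lambda_j\in K^\oplus$, $w_j=(x_j^*,\alpha_j)\in\operatorname{epi}(\lambda_jg_A)^*$ and $|w_j|\le R$ for $j=1,2$.*

(ii) *Every $x^*\in\operatorname{dom}\sigma_{S_A}$ has at most one multiplier.*

(iii) *If $\operatorname{int}K\ne\emptyset$ or $\dim Z<\infty$, then every $x^*\in\operatorname{dom}\sigma_{S_A}$ has exactly one multiplier. In particular, $\{\lambda g_A:\lambda\in K^\oplus\}$ has the conical EHP.*

*Proof.* Let

$$\Gamma:=\{(w,\lambda)\in\mathbb R^{n+1}\times K^\oplus: w\in\operatorname{epi}(\lambda g)^*\}.$$

The condition on $w=(x^*,\alpha)$ says that $\langle x^*,x\rangle-\alpha\le\langle\lambda,g(x)\rangle$ for all $x\in C$. So $\Gamma$ is a $w^*$-closed convex cone. By (2.3), $\Gamma_A$ is the corresponding cone for $g_A$.

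Apply the conical case of Theorem 3.2, with $m=n+1$, to all $e\in E$ and all rational $q>n+1$. Fix $A$ outside the union of the exceptional sets, and suppose $S_A\ne\emptyset$. By (2.1), $\pi\Gamma_A\subseteq\operatorname{epi}\sigma_{S_A}$. Hence

$$h_A(x^*,\alpha)\le\alpha-\sigma_{S_A}(x^*)\quad\text{on }\pi\Gamma_A,\qquad\text{and in particular } h_A(0)=0. \tag{4.2}$$

We next show that there is a constant $c'$ with

$$|\langle\lambda,e\rangle|\le c'|w|\quad\text{for each }(w,\lambda)\in\Gamma_A. \tag{4.3}$$

By homogeneity it is enough to consider the case $|w|<|\langle\lambda,e\rangle|=1$. Then (3.3), with $R=1$ and $(w_1,\lambda_1)=(0,0)$, gives $1\le c|w|$. This proves (4.3).

By (4.3), a bound on $|w_j|$ also bounds $|\langle\lambda_j,e\rangle|$. So (3.3) and (4.2) give (4.1) for rational $q>n+1$. As $\langle\lambda_1-\lambda_2,e\rangle$ is bounded, (4.1) follows for all $q>n+1$. This proves (i).

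If $\lambda_1$ and $\lambda_2$ are multipliers for $x^*$, take $w_1=w_2=(x^*,\sigma_{S_A}(x^*))$ in (4.1). Then $\lambda_1-\lambda_2$ vanishes on $E$, which proves (ii). Assertion (iii) follows from (ii) with $x^*=0$ and Lemma 2.1. $\square$

**Corollary 4.1.** *Let $A$ be as in Theorem 4.1 with $S_A\neq\emptyset$. For each $e\in E$, $0<\theta<1/(n+1)$ and $R>0$ there is $c>0$ with the following property. If $|(x^*,\sigma_{S_A}(x^*))|\le R$ and $\bar\lambda$ is a multiplier for $x^*$, then*

$$|\langle\lambda-\bar\lambda,e\rangle|\le c\,\big(\gamma(\lambda,x^*)^\theta+\gamma(\lambda,x^*)\big)\quad\text{for each }\lambda\in K^\oplus. \tag{4.4}$$

*Proof.* Write $\gamma:=\gamma(\lambda,x^*)$. If $\gamma\le1$, use (4.1) with $q=1/\theta$, radius $R+1$, $w_1=(x^*,\sigma_{S_A}(x^*))$ and $w_2=w_1+(0,\gamma)$. If $1<\gamma<\infty$, apply the first case to $\bar\lambda+(\lambda-\bar\lambda)/\gamma$, whose gap is at most $1$ by convexity. $\square$

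When $\dim Z<\infty$ we can take a basis for $E$, and (4.4) becomes the norm estimate (1.5). The threshold $1/(n+1)$ is optimal already for $Z=\mathbb R$, $K=\mathbb R_+$ and $C=\mathbb R^n$.

**Proposition 4.1.** *For each $n\ge1$ there are a convex function $g:\mathbb R^n\to\mathbb R$ and a set $\Omega\subseteq\mathbb R^{n+1}$ of positive measure with the following property. For each $A\in\Omega$, the set $S_A$ is nonempty and compact, and the conclusion of Corollary 4.1, with $e=1$, fails for every $\theta>1/(n+1)$.*

*Proof.* Write $A=(a,b)$. For $n=1$ take $g(x)=x^2$, $b>0$ and $x^*=1$. The function

$$\lambda\mapsto(\lambda g_A)^*(1)=\frac{(1-\lambda a)^2}{4\lambda}+\lambda b$$

is smooth on $(0,\infty)$ and is minimized at the multiplier $\bar\lambda>0$. So $\gamma(\lambda,1)=O(|\lambda-\bar\lambda|^2)$, which excludes $\theta>\frac12$.

Let $n\ge2$. Let $\varphi_k$ be the piecewise linear interpolant of $t^2/2$ with nodes $2^{-k}\mathbb Z$, and put

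$$\varphi:=\sum_{k\ge1}k^{-2}\varphi_k,\qquad g(x):=\sum_{j=1}^n\varphi(x_j).$$

The function $g$ is finite, convex and at least $|x|^2/2$. The one-sided derivatives of $\varphi$ satisfy $\varphi'_-\ge\frac34$ on $[1,\infty)$, and

$$\varphi'_+(t)-\varphi'_-(t)\ge k^{-2}2^{-k}\quad\text{for }t\in2^{-k}\mathbb Z. \tag{4.5}$$

We first construct $\Omega$. Put $G_k:=2^{-k}\mathbb Z^n\cap[1,2)^n$ and $\eta_k:=2^{-kn}$. For $x\in G_k$ let

$$\Omega_{k,x}:=\{(a,b):a\in[0,1]^n,\ -\eta_k\le g(x)+\langle a,x\rangle-b\le0\}.$$

These sets lie in a fixed bounded set, and each has volume $\eta_k$. Integrating first in $b$, we find

$$\operatorname{vol}(\Omega_{k,x}\cap\Omega_{k,y})\le\frac{2\eta_k^2}{\|x-y\|_\infty}\quad\text{for }x\ne y.$$

Since $n\ge2$, we have $\sum_{y\in G_k\setminus\{x\}}\|x-y\|_\infty^{-1}\le c_n2^{kn}$. So the sum $N_k$ of the characteristic functions of the sets $\Omega_{k,x}$, $x\in G_k$, satisfies

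$$\int N_k=1,\qquad\int N_k^2\le1+2c_n.$$

By the Cauchy–Schwarz inequality, $\operatorname{vol}\{N_k>0\}\ge1/(1+2c_n)$. Hence $\Omega:=\limsup_k\{N_k>0\}$ has positive measure.

Fix $A\in\Omega$. For infinitely many $k$ there is $x\in G_k$ with $-\eta_k\le g_A(x)\le0$. Increase the first coordinate of $x$ until reaching a point $\bar x\in[1,3]^n$ with $g_A(\bar x)=0$. Put

$$x_j^*:=\varphi'_+(\bar x_j)+a_j,\qquad L:=\varphi'_+(3)+1,\qquad\delta_k:=k^{-2}2^{-k}/L,\qquad\lambda:=1+\delta_k.$$

Then $0<x_j^*\le L$ and $x^*\in\partial g_A(\bar x)$. By (2.2), the number $1$ is a multiplier for $x^*$. By (4.5),

$$\varphi'_-(x_j)+a_j\le x_j^*-\delta_kL\le x_j^*/\lambda\le\varphi'_+(\bar x_j)+a_j\quad\text{for each }j.$$

So $x^*/\lambda\in\partial g_A(x')$ for some $x'$ in the segment $[x,\bar x]$, on which $g_A\ge-\eta_k$. Consequently,

$$(\lambda g_A)^*(x^*)=\langle x^*,x'\rangle-\lambda g_A(x')\le g_A^*(x^*)-\delta_kg_A(x')\le\sigma_{S_A}(x^*)+\delta_k\eta_k.$$

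Thus $\lambda$ is at distance $\delta_k$ from a multiplier and has gap at most $\delta_k2^{-kn}$. The vectors $(x^*,\sigma_{S_A}(x^*))$ remain bounded as $k$ varies. If $\theta>1/(n+1)$, the right-hand side of (4.4) is $o(\delta_k)$, so (4.4) fails. $\square$

Theorem 4.1 does not hold with infinitely many variables.

**Example 4.1.** In $L^2[0,1]$ let $C:=\{x:|x|\le1\text{ a.e.}\}$ and $g:=0$. The perturbed constraint is $\langle a,x\rangle\le b$. Suppose that $|b|<\int_0^1|a|$; such pairs $(a,b)$ form a nonempty open set.

By the intermediate value theorem there is a function $\bar x$ with values $\pm1$ and $\langle a,\bar x\rangle=b$. Let $x^*:=2|a|\bar x$. For each $\lambda\in[0,2]$ we have $(x^*-\lambda a)\bar x\ge0$ almost everywhere, that is, $x^*-\lambda a\in N_C(\bar x)$. Hence all these $\lambda$ are multipliers for $x^*$.

## 5 The Linear Independence Constraint Qualification

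Consider the setting of Example 2.1. For $x\in S$ let $I(x):=\{i\in I:g_i(x)=0\}$ and

$$L(x):=\operatorname{span}\Big(N_C(x)\cup\bigcup_{i\in I(x)}\big(\partial g_i(x)-\partial g_i(x)\big)\Big).$$

For each $i\in I(x)$, all elements of $\partial g_i(x)$ have the same class in $\mathbb R^n/L(x)$.

**Definition 5.1.** *The system (1.1) satisfies the LICQ at $x\in S$ if the classes of $\partial g_i(x)$, $i\in I(x)$, are linearly independent in $\mathbb R^n/L(x)$.*

For differentiable $g_i$ and $C=\mathbb R^n$ this is the usual LICQ. In general it implies that any choice of one subgradient for each active constraint is linearly independent, and that

$$\#I(x)+\dim L(x)\le n. \tag{5.1}$$

For smooth finite systems, the next proposition is contained in [20].

**Proposition 5.1.** *Let $x\in S$. If every $x^*\in N_S(x)$ has at most one multiplier, then the LICQ holds at $x$.*

*Proof.* Choose $u\in\operatorname{ri}N_C(x)$ and $u_i\in\operatorname{ri}\partial g_i(x)$ for $i\in I(x)$. Suppose the LICQ fails. Then there is a finite set $J\subseteq I(x)$ and a relation

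$$v+\sum_{i\in J}(\mu_iu_i+v_i)=0,$$

where $v\in\operatorname{span}N_C(x)$, $v_i\in\operatorname{span}(\partial g_i(x)-\partial g_i(x))$, and the numbers $\mu_i$ are not all zero. Put $x^*:=u+\sum_{i\in J}u_i$. For all small $s$,

$$x^*=(u+sv)+\sum_{i\in J}(1+s\mu_i)\Big(u_i+\frac{s\,v_i}{1+s\mu_i}\Big)\in N_C(x)+\sum_{i\in J}(1+s\mu_i)\,\partial g_i(x).$$

By (2.2), $x^*\in N_S(x)$, and the measure with masses $1+s\mu_i$ at the points $i\in J$ is a multiplier for $x^*$. These measures differ for different $s$, a contradiction. $\square$

**Theorem 5.1.** *Consider the setting of Example 2.1. For almost every $A\in Z^{n+1}$, either $S_A=\emptyset$ or the following assertions hold.*

(i) *Every $x^*\in\operatorname{dom}\sigma_{S_A}$ has exactly one multiplier, and it has finite support.*

(ii) *The family $\{\delta_C;\ g_{A,i},\ i\in I\}$ has the conical EHP and satisfies the BCQ.*

(iii) *The LICQ, and hence (5.1), holds at every point of $S_A$.*

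*Proof.* Take $A$ as in Theorem 4.1 with $S_A\ne\emptyset$. Since $\operatorname{int}K\neq\emptyset$, each $x^*\in\operatorname{dom}\sigma_{S_A}$ has exactly one multiplier $\lambda$. Proposition 5.1 gives (iii).

Let $w:=(x^*,\sigma_{S_A}(x^*))$. Suppose that the support of $\lambda$ has at least $n+2$ points. Then $\lambda=\lambda_1+\dots+\lambda_{n+2}$, where the $\lambda_j$ are nonzero nonnegative measures carried by disjoint sets. The functions $f_j(x):=\int g_{A,i}(x)\,d\lambda_j(i)$ are finite and convex on $\mathbb R^n$, and $\lambda g_A=\delta_C+\sum_jf_j$. By the formula for the conjugate of a sum [17, Theorem 16.4],

$$w=w_0+\sum_{j=1}^{n+2}w_j,\qquad w_0\in\operatorname{epi}\sigma_C,\quad w_j\in\operatorname{epi}f_j^*.$$

The vectors $w_1,\dots,w_{n+2}\in\mathbb R^{n+1}$ satisfy a nontrivial relation $\sum_j\mu_jw_j=0$. For small $s\ne0$ we then have $w=w_0+\sum_j(1+s\mu_j)w_j$. So $\sum_j(1+s\mu_j)\lambda_j$ is a second multiplier for $x^*$. This contradiction proves (i).

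Applying the same formula to the finitely many atoms of $\lambda$, we get

$$w\in\operatorname{epi}\sigma_C+\operatorname{cone}\bigcup_{i\in I}\operatorname{epi}g_{A,i}^*.$$

The convex cone $\operatorname{epi}\sigma_C$ contains $\{0\}\times\mathbb R_+$, so the inclusion $\subseteq$ in (1.3) follows. The reverse inclusion always holds. Finally, the conical EHP implies the BCQ by [12, Theorem 4.1(ii)]. $\square$

**Corollary 5.1.** *Let $A$ be as in Theorem 5.1, let $\bar x\in S_A$, and let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable at $\bar x$. Then $\bar x$ minimizes $f$ on $S_A$ if and only if there are $\lambda_i\ge0$, $i\in I(\bar x)$, such that*

$$0\in\nabla f(\bar x)+N_C(\bar x)+\sum_{i\in I(\bar x)}\lambda_i\,\partial g_{A,i}(\bar x).$$

*The sum has at most $n$ terms, and the numbers $\lambda_i$ are unique.*

*Proof.* The point $\bar x$ is a minimizer exactly when $-\nabla f(\bar x)\in N_{S_A}(\bar x)$. Now use the BCQ, (2.2) and Theorem 5.1. $\square$

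We next perturb only the right-hand side. The link between the Morse–Sard theorem and boundary segments parallel to a fixed subspace, which underlies the next proof, appears in Pavlica and Zajíček [16]; see also Larman and Rogers [11].

We use the following fact: a $C^1$ function with Lipschitz gradient on a Euclidean space of dimension at most $2$ has a null set of critical values. In dimension $2$ this is a case of a theorem of Bates [1].

**Theorem 5.2.** *Let $n\le3$, and let $g:C\to Z$ be any $K$-convex map as in section 2. For almost every $b\in Z$, the system $x\in C$, $g(x)-b\in-K$ has at most one multiplier for each normal vector to its solution set at each feasible point. In the setting of Example 2.1, it therefore satisfies the LICQ at every feasible point.*

*Proof.* Fix $e\in E$. Let $N$ be the set of $b\in Z$ for which there are $x,x^*\in\mathbb R^n$ and $\lambda_1,\lambda_2\in K^\oplus$ such that $\langle\lambda_1-\lambda_2,e\rangle\ne0$ and

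$$(\lambda g)^*(y^*)+\langle\lambda,b\rangle\ge\langle y^*,x\rangle\quad\text{for all }\lambda\in K^\oplus,\ y^*\in\mathbb R^n, \tag{5.2}$$

$$(\lambda_jg)^*(x^*)+\langle\lambda_j,b\rangle\le\langle x^*,x\rangle\quad\text{for }j=1,2. \tag{5.3}$$

Every feasible $x$ satisfies (5.2), and multipliers for a normal vector $x^*$ at $x$ satisfy (5.3). As $E$ is countable with dense span, it suffices to show that $N$ is Haar null.

Conditions (5.2) and (5.3) are closed when the $\lambda_j$ range over a ball with its $w^*$-topology. So $N$ is an $F_\sigma$ set, as in the proof of Theorem 3.2. It remains to prove that $\{s\in\mathbb R:b_0+se\in N\}$ is null for each $b_0\in Z$.

Define the convex function

$$F(y^*,u):=\inf\{(\lambda g)^*(y^*)+\langle\lambda,b_0\rangle:\lambda\in K^\oplus,\ \langle\lambda,e\rangle=u\}.$$

If $b_0+se\in N$, then

$$F(y^*,u)\ge\langle y^*,x\rangle-su\quad\text{for all }(y^*,u), \tag{5.4}$$

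with equality at $(x^*,u)$ for all $u$ in a nondegenerate interval. After multiplying $x^*,\lambda_1,\lambda_2$ by a positive number, we may assume that $x^*=0$ or that some coordinate of $x^*$ is $\pm1$. Choose rationals $u_1<u_2$ in the interval. Then

$$s(u_2-u_1)=F(x^*,u_1)-F(x^*,u_2).$$

The case $x^*=0$ therefore accounts for only countably many $s$.

Otherwise $x^*$ lies in one of the $2n$ hyperplanes $H=\{y^*:y_l^*=\pm1\}$. On $H$ consider the Moreau envelopes

$$F_j(y):=\inf_{y^*\in H}\big\{F(y^*,u_j)+\tfrac12|y^*-y|^2\big\},\qquad j=1,2.$$

They are envelopes of proper convex functions, so they are finite and have Lipschitz gradients. Let $x'$ be the orthogonal projection of $x$ onto the subspace $H-H$. By (5.4), at $y=x^*+x'$ both infima are attained at $x^*$. Hence

$$\nabla F_1(y)=\nabla F_2(y)=x'\qquad\text{and}\qquad F_1(y)-F_2(y)=s(u_2-u_1).$$

So $s$ is a critical value of $(F_1-F_2)/(u_2-u_1)$. This function depends only on $(H,u_1,u_2)$, which ranges over a countable set, and $\dim H\le2$. Thus these $s$ form a null set. The last assertion follows from Proposition 5.1. $\square$

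**Example 5.1.** Theorem 5.2 fails for every $n\ge4$. Whitney [21] constructed a $C^2$ function $\psi$ on $\mathbb R^3$ that is not constant on an arc of critical points. After multiplying by a cutoff function, we may assume that $\psi$ has compact support. Write $x':=(x_1,x_2,x_3)$. For large $M$, the functions

$$g_1(x):=x_4+M|x'|^2,\qquad g_2(x):=g_1(x)+\psi(x')$$

are convex on $\mathbb R^n$. Suppose that $b_2-b_1=\psi(x')$ for a critical point $x'$ of $\psi$, and choose $x_4$ so that $g_1(x)=b_1$. Then both constraints $g_i\le b_i$ are active at $x$, and their gradients coincide. The right-hand sides $(b_1,b_2)$ for which this happens contain a strip.

## 6 Applications to Conic Programming

In this section $\dim Z<\infty$. The closed convex cone $K$ is arbitrary and may have empty interior. Consider the optimal value

$$v(x^*,z):=\sup\{\langle x^*,x\rangle: x\in C,\ g_A(x)-z\in-K\}.$$

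**Corollary 6.1.** *For almost every $A\in Z^{n+1}$ the following holds. If $S_A$ is nonempty and bounded, then each $x^*\in\mathbb R^n$ has a unique multiplier $\lambda(x^*)$. Moreover, for each $0<\theta<1/(n+1)$ there are $c,r>0$ such that, for all $x^*,y^*\in\mathbb B$,*

(i) $\|\lambda-\lambda(x^*)\|\le c\,\big(\gamma(\lambda,x^*)^\theta+\gamma(\lambda,x^*)\big)$ *for each* $\lambda\in K^\oplus$;

(ii) $\|\lambda(x^*)-\lambda(y^*)\|\le c\,|x^*-y^*|^\theta$;

(iii) $0\le v(x^*,0)+\langle\lambda(x^*),z\rangle-v(x^*,z)\le c\,\|z\|^{1/(1-\theta)}$ *whenever* $\|z\|\le r$.

*Proof.* Take a basis of $Z$ for $E$. Since $S_A$ is bounded, $\sigma_{S_A}$ is Lipschitz. So existence, uniqueness, (i) and (ii) follow from Theorem 4.1 and Corollary 4.1.

The first inequality in (iii) is weak duality. By Lemma 2.1, $g_A(C)+K$ contains a neighborhood of $0$. For $z$ in its interior, the same lemma applied to $g_A-z$ gives $\lambda\in K^\oplus$ with

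$$v(x^*,z)=(\lambda g_A)^*(x^*)+\langle\lambda,z\rangle=v(x^*,0)+\gamma+\langle\lambda,z\rangle,\qquad\gamma:=\gamma(\lambda,x^*).$$

Let $c_1$ be the constant in (i), and suppose also that $c_1\|z\|\le\frac12$. Then the middle term in (iii) equals

$$\langle\lambda(x^*)-\lambda,z\rangle-\gamma\le c_1\gamma^\theta\|z\|-\gamma/2.$$

The supremum of the right-hand side over $\gamma\ge0$ is a constant multiple of $\|z\|^{1/(1-\theta)}$. $\square$

Thus the optimal value is differentiable with respect to the right-hand side at $z=0$, for all linear objectives at once and with a uniform remainder. Proposition 4.1 shows that the threshold $1/(n+1)$ is optimal in (i). We do not claim this for (ii) or (iii).

## 7 Applications to Best Approximation Theory

Let $P_D$ denote the Euclidean projection onto a closed convex set $D$. By [12, Corollary 7.1], the BCQ is equivalent to a representation of $P_S(x)$ as the projection onto $C$ of a perturbed point. For almost every perturbed system, the coefficients in this representation are unique and stable.

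**Corollary 7.1.** *In the setting of Example 2.1, let $C$ be closed. For almost every $A$, either $S_A=\emptyset$ or the following holds. For each $x\in\mathbb R^n$, with $x_0:=P_{S_A}(x)$, there are unique numbers $\lambda_i(x)\ge0$, $i\in I(x_0)$, such that*

$$x_0=P_C\Big(x-\sum_{i\in I(x_0)}\lambda_i(x)u_i\Big)\quad\text{for some }u_i\in\partial g_{A,i}(x_0).$$

*For each $e\in E$ and $0<\theta<1/(n+1)$, the function $x\mapsto\sum_i\lambda_i(x)e(i)$ is Hölder continuous of order $\theta$ on bounded sets.*

*Proof.* The displayed equation means that $x-x_0-\sum_i\lambda_i(x)u_i\in N_C(x_0)$. So the first assertion is Corollary 5.1 for $f=\frac12|\cdot-x|^2$.

The measure $\lambda(x)$ with these masses is the multiplier for $x-x_0$, and $\sigma_{S_A}(x-x_0)=\langle x-x_0,x_0\rangle$. Since $P_{S_A}$ is nonexpansive, the map $x\mapsto(x-x_0,\langle x-x_0,x_0\rangle)$ is Lipschitz on bounded sets. Now apply (4.1). $\square$

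Finally we consider minimal norm interpolation for a norm that need not be strictly convex. Recall that a subspace is *Chebyshev* if every point has exactly one nearest point in it. For finite dimensional $Z$, the uniqueness in the next theorem goes back to [8, 22].

**Theorem 7.1.** *Let $Z$ be a separable Banach space with $\dim Z\ge n$. For almost every $A=(a_1,\dots,a_n)\in Z^n$ the following assertions hold.*

(i) *For every $w\in\mathbb R^n$, the problem*

$$\text{Minimize }\|\lambda\|\quad\text{s. t. }\lambda\in Z^*,\ \langle\lambda,a_j\rangle=w_j,\ j=1,\dots,n,$$

*has exactly one solution $\lambda(w)$. Equivalently, $\{a_1,\dots,a_n\}^\perp$ is a Chebyshev subspace of $Z^*$ of codimension $n$.*

(ii) *For each $e\in E$ and $0<\theta<1/(n+1)$, the function $w\mapsto\langle\lambda(w),e\rangle$ is Hölder continuous of order $\theta$ on bounded sets.*

*Proof.* Let $B^*$ be the closed unit ball of $Z^*$. Apply Theorem 3.2 to $\Gamma:=\{0\}\times B^*$, with $m=n$, all $e\in E$ and all rational $q>n+1$. Here $\pi\Gamma_A=AB^*$. For almost every $A$ we obtain constants $c=c(e,q)$ such that

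$$|\langle\lambda_1-\lambda_2,e\rangle|^q\le c\,\big(|A\lambda_1-A\lambda_2|+d(A\lambda_1,\mathbb R^n\setminus AB^*)\big)\quad\text{for }\lambda_1,\lambda_2\in B^*. \tag{7.1}$$

Suppose that $\lambda\mapsto A\lambda$ had rank less than $n$. Then the distance in (7.1) would vanish identically, so this map would be injective. That contradicts $\dim Z\ge n$.

Hence the compact set $AB^*$ is the unit ball of the norm

$$\|w\|_A:=\min\{\|\lambda\|:A\lambda=w\}$$

on $\mathbb R^n$; the minimum is attained by $w^*$-compactness. On the sphere $\|w\|_A=1$ the distance in (7.1) vanishes. This gives uniqueness of $\lambda(w)$, and Hölder continuity of order $1/q$ of $\langle\lambda(\cdot),e\rangle$, on that sphere. Since $\lambda(tw)=t\lambda(w)$ for $t\ge0$, both properties extend to bounded subsets of $\mathbb R^n$. $\square$

In particular, every infinite dimensional separable reflexive Banach space has Chebyshev subspaces of every finite codimension, in its given norm.

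## References

[1] S. M. Bates, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc., 117 (1993), pp. 279-283.

[2] J. Bolte, A. Hochart and E. Pauwels, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., 28 (2018), pp. 1867-1891.

[3] J. P. R. Christensen, *On sets of Haar measure zero in abelian Polish groups*, Israel J. Math., 13 (1972), pp. 255-260.

[4] N. Dinh, M. A. Goberna, M. A. López and T. Q. Son, *New Farkas-type constraint qualifications in convex infinite programming*, ESAIM Control Optim. Calc. Var., 13 (2007), pp. 580-597.

[5] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513-534.

[6] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc., 139 (2011), pp. 2519-2527.

[7] M. Dür, B. Jargalsaikhan and G. Still, *Genericity results in linear conic programming: a tour d'horizon*, Math. Oper. Res., 42 (2017), pp. 77-94.

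[8] G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika, 17 (1970), pp. 1-20.

[9] X. Jiang, C. He, M. Hong and S. Zhang, *On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem*, arXiv:2605.14409, 2026.

[10] H. Th. Jongen and G. Zwier, *On regular semi-infinite optimization*, in Infinite Programming, Springer, Berlin, 1985, pp. 53-64.

[11] D. G. Larman and C. A. Rogers, *Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body*, Proc. London Math. Soc. (3), 23 (1971), pp. 683-698.

[12] C. Li, K. F. Ng and T. K. Pong, *Constraint qualifications for convex inequality systems with applications in constrained optimization*, SIAM J. Optim., 19 (2008), pp. 163-187.

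[13] W. Li, C. Nahak and I. Singer, *Constraint qualifications for semi-infinite systems of convex inequalities*, SIAM J. Optim., 11 (2000), pp. 31-52.

[14] A. M. Macbeath, *A theorem on non-homogeneous lattices*, Ann. of Math., 56 (1952), pp. 269-293.

[15] G. Pataki and L. Tunçel, *On the generic properties of convex optimization problems in conic form*, Math. Program., 89 (2001), pp. 449-457.

[16] D. Pavlica and L. Zajíček, *On the directions of segments and r-dimensional balls on a convex surface*, J. Convex Anal., 14 (2007), pp. 149-167.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[18] R. Schneider, *Convex bodies in exceptional relative positions*, J. London Math. Soc. (2), 60 (1999), pp. 617-629.

[19] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425-430.

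[20] G. Wachsmuth, *On LICQ and the uniqueness of Lagrange multipliers*, Oper. Res. Lett., 41 (2013), pp. 78-80.

[21] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514-517.

[22] V. A. Zalgaller, *k-dimensional directions singular for a convex body F in $R^n$* (in Russian), Zap. Nauchn. Sem. LOMI, 27 (1972), pp. 67-72.
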